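# A short proof of a corrected convergence theorem for the modified inertial subgradient extragradient and parallel viscosity algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khonchaliew, Khamdam, Petrot and Plubtieng stated that their modified inertial subgradient extragradient and parallel viscosity algorithm converges strongly to a common solution of a pseudomonotone equilibrium problem and the fixed point problems of finitely many nonexpansive mappings. We show that this statement is false: in an example with two plane rotations, it fails for all admissible control parameters and starting points. We then give a short proof of a corrected theorem. Under the original hypotheses, the stated conclusion holds if and only if $x_{k+1}-x_k\to0$, and it always holds if the mappings are also strongly quasinonexpansive. In particular, averaging each mapping with the identity restores the conclusion with no added hypothesis. The proof uses one estimate for the viscosity step and no case distinction on monotonicity. For a single nonexpansive mapping, we also prove convergence of the unchanged algorithm under Wittmann's or Xu's condition on the viscosity parameters.

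**Keywords:** Equilibrium problems, fixed point problems, pseudomonotone bifunction, strongly quasinonexpansive mapping, viscosity method, counterexample.

**2020 MSC:** 47H09, 47J25, 65K15, 90C33.

## 1. Introduction

Fixed point problems and equilibrium problems give a common language for convex minimization, variational inequalities and Nash equilibria. Their solutions are seldom unique, so one looks for algorithms that converge in norm to a solution specified in advance.

Let $S$ be a nonexpansive mapping on a real Hilbert space $H$ with nonempty fixed point set $F(S)$. Extending the methods of Halpern [8] and Moudafi [13], Marino and Xu [12] studied the iteration
$$x_{k+1}=\alpha_k\gamma h(x_k)+(I-\alpha_kA)Sx_k, \tag{1.1}$$
where $h$ is a contraction, $A$ is a strongly positive bounded linear operator, and
$$\alpha_k\in(0,1),\qquad \alpha_k\to0,\qquad \sum_k\alpha_k=\infty. \tag{1.2}$$
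Convergence theorems for such iterations usually add one of two assumptions to (1.2). The first is a regularity condition of Wittmann [20] or Xu [22]:
$$\sum_k|\alpha_{k+1}-\alpha_k|<\infty\qquad\text{or}\qquad \alpha_{k+1}/\alpha_k\to1. \tag{1.3}$$
The second is that the mapping is averaged [17] or, more generally, strongly quasinonexpansive [3]. For finitely many strongly quasinonexpansive mappings $S_i$ with a common fixed point and with each $I-S_i$ demiclosed at zero, Aoyama and Iemoto [2, Theorem 4.1] proved strong convergence under (1.2) of
$$\begin{cases} i_k\in\arg\max_i\|S_ix_k-x_k\|,\\ x_{k+1}=\alpha_ku+(1-\alpha_k)S_{i_k}x_k.\end{cases} \tag{1.4}$$
This farthest-point rule is based on the parallel method of Anh and Chung [1].

The equilibrium problem [6] for a bifunction $f$ and a closed convex set $C$ asks for a point of
$$EP(f,C)=\{x\in C: f(x,y)\geqslant0\ \ \forall y\in C\}.$$
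For pseudomonotone bifunctions of Lipschitz type, Tran et al. [19] developed an extragradient method. Hieu [9], following Censor et al. [7], moved its second minimization to a half-space. Xie et al. [21] combined this scheme with inertia, adaptive step sizes and an averaged fixed point step.

In 2024, Khonchaliew et al. [10] joined these ideas with (1.1) and a farthest-point rule. Their main result [10, Theorem 3.5] asserts strong convergence for every finite family of nonexpansive mappings, with neither averaging nor (1.3).

**That theorem cannot be proved at its stated strength, because it is false.** Example 4.1 refutes it for two mappings and every sequence satisfying (1.2). Keeping all hypotheses of [10], and choosing the subgradient as in its proof (Remark 3.3), we establish the following.

- The asserted conclusion holds if and only if $x_{k+1}-x_k\to0$. It holds whenever the mappings are also strongly quasinonexpansive (Theorem 3.5).
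- It holds for arbitrary nonexpansive mappings if the algorithm uses $\frac12(I+S_i)$ in place of $S_i$ (Corollary 3.6).
- It holds for the unchanged algorithm with one nonexpansive mapping if (1.3) is satisfied (Theorem 3.8).

The argument in [10] expands the distance from $x_{k+1}$ to a solution three times and then treats two cases, the second by Maingé's lemma [11]. The general results of [3, 14] shorten such arguments by containing this case analysis. The shortest approach known to us avoids it by carrying the residuals, divided by $\alpha_k$, into Xu's recursion. We recall this device from Yao et al. [23], and a recent form is due to Sulaver [16, Lemma 2.2]. Our proof streamlines that device. We define the forcing term of the recursion by an equality, so no residual has to be carried through the viscosity step. That step is estimated once, and the same estimate gives boundedness and identifies the limit. Only the textbook facts in Lemma 2.4 are quoted without proof.

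Section 2 collects the tools. Section 3 states the algorithm and proves the convergence results. Section 4 gives the counterexamples and locates the error in [10].

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_D$ for the metric projection onto $D$, and $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$.

**Definition 2.1.** A bounded linear operator $A$ on $H$ is *strongly positive with coefficient* $\beta>0$ if $\langle Ax,x\rangle\geqslant\beta\|x\|^2$ for all $x\in H$. Self-adjointness is not assumed.

**Definition 2.2.** A mapping $S:H\to H$ is *nonexpansive* if it is $1$-Lipschitz. Such a mapping, with $F(S)\neq\emptyset$, is *strongly quasinonexpansive* if, for every $p\in F(S)$ and every bounded sequence $\{z_k\}$,
$$\|z_k-p\|^2-\|Sz_k-p\|^2\to0\quad\Longrightarrow\quad Sz_k-z_k\to0.$$

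*Remark 2.3.* Let $S$ be nonexpansive, $p\in F(S)$, $s\in(0,1)$ and $S'=(1-s)I+sS$. Then $S'$ is nonexpansive, $F(S')=F(S)$, and
$$\|S'z-p\|^2=(1-s)\|z-p\|^2+s\|Sz-p\|^2-s(1-s)\|Sz-z\|^2\leqslant\|z-p\|^2-\tfrac{1-s}{s}\|S'z-z\|^2.$$
Hence $S'$ is strongly quasinonexpansive.

**Lemma 2.4** ([5]). *Let $D\subset H$ be nonempty, closed and convex, and let $w\in H$.*

(i) *$P_D$ is nonexpansive, and $z=P_Dw$ if and only if $z\in D$ and $\langle w-z,y-z\rangle\leqslant0$ for all $y\in D$.*

(ii) *If $S:H\to H$ is nonexpansive, then $F(S)$ is closed and convex. Moreover, $z_k\rightharpoonup q$ and $Sz_k-z_k\to0$ imply $Sq=q$.*

(iii) *If $\phi:H\to\mathbb R$ is convex and lower semicontinuous and $s>0$, then $s\phi+\frac12\|\cdot-w\|^2$ has a unique minimizer $z$ on $D$, and some $r\in\partial\phi(z)$ satisfies*
$$\langle w-z,y-z\rangle\leqslant s\langle r,y-z\rangle\leqslant s[\phi(y)-\phi(z)],\quad\forall y\in D.$$

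**Lemma 2.5** ([22]). *Let $a_k,s_k\geqslant0$, $t_k\in(0,1)$ and $a_{k+1}\leqslant(1-t_k)a_k+t_kb_k+s_k$ for all large $k$. If $\sum t_k=\infty$, $\sum s_k<\infty$ and $\limsup b_k\leqslant0$, then $a_k\to0$.*

*Proof.* Given $\nu>0$, take $N$ large enough that the recursion and $b_k\leqslant\nu$ hold for $k\geqslant N$, and $\sum_{k\geqslant N}s_k\leqslant\nu$. By induction, $a_{n+1}\leqslant\nu+a_N\prod_{k=N}^n(1-t_k)+\sum_{k=N}^ns_k$. Hence $\limsup a_n\leqslant2\nu$. □

## 3. Main results

The following **standing hypotheses** are those of [10, Theorem 3.5]. The mappings $S_1,\dots,S_M:H\to H$ are nonexpansive. The operator $A$ is strongly positive with coefficient $\beta$, the mapping $h:H\to H$ is a contraction with coefficient $\rho\in(0,1)$, and $0<\gamma<\beta/\rho$. The bifunction $f:H\times H\to\mathbb R$ satisfies:

(A1) $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for every $y\in C$;

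(A2) $f(x,\cdot)$ is convex, subdifferentiable and lower semicontinuous on $H$ for every $x\in H$;

(A3) $f(x,y)\geqslant0$ implies $f(y,x)\leqslant0$ for $x,y\in C$;

(A4) there are $c_1,c_2>0$ with $f(x,z)-f(x,y)-f(y,z)\leqslant c_1\|x-y\|^2+c_2\|y-z\|^2$ for all $x,y,z\in H$.

Finally, $\Omega:=EP(f,C)\cap\bigcap_{i=1}^MF(S_i)$ is nonempty.

*Remark 3.1.* Two standard arguments show that the intended limit is well defined.

(i) *The set $\Omega$ is closed and convex.* The set $E=\{x\in C:f(y,x)\leqslant0\ \forall y\in C\}$ is closed and convex by (A2), and contains $EP(f,C)$ by (A3). Conversely, let $x\in E$, $y\in C$ and $v=x+t(y-x)$ with $t\in(0,1)$. By (A4) and (A2),
$$0\leqslant f(v,v)\leqslant(1-t)f(v,x)+tf(v,y)\leqslant tf(v,y).$$
Dividing by $t$ and letting $t\to0$, we get $f(x,y)\geqslant0$ from (A1). Thus $EP(f,C)=E$, and Lemma 2.4(ii) handles the sets $F(S_i)$.

(ii) *There is exactly one $p$ with $p=P_\Omega(I-A+\gamma h)(p)$.* The mapping $G=A-\gamma h$ is Lipschitz and $(\beta-\gamma\rho)$-strongly monotone, so $P_\Omega(I-sG)$ is a contraction for small $s>0$. By Lemma 2.4(i), its fixed points do not depend on $s>0$. With $g:=Ap-\gamma h(p)$, the same lemma gives
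$$\langle g,p-q\rangle\leqslant0,\quad\forall q\in\Omega. \tag{3.1}$$

The letters $p$ and $g$ keep this meaning below.

**Algorithm 3.2** ([10, Algorithm 3.2]).

**Initialization:** Take $x_0,x_1\in H$, $\lambda_1>0$, $\mu\in[0,1)$, $\varphi,\tau\in(0,1)$, $\sigma\in(0,\frac1{2\tau})$ and $\eta\in[\sigma,\frac1\tau)$. Take $\{\alpha_k\}$ as in (1.2), and $\xi_k\geqslant1$, $\rho_k\geqslant0$, $\delta_k\in(\varphi,1]$, $\epsilon_k\geqslant0$ with
$$\sum_k(\xi_k-1)<\infty,\qquad\sum_k\rho_k<\infty,\qquad\delta_k\to1,\qquad\epsilon_k/\alpha_k\to0.$$
For $k=1,2,\dots$, perform the following steps.

**Step 1:** Choose $\theta_k\in[0,\mu]$ with $\theta_k\|x_k-x_{k-1}\|\leqslant\epsilon_k$, and put $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**Step 2:** Compute
$$\begin{aligned}
y_k&=\arg\min\{\eta\lambda_kf(w_k,y)+\tfrac12\|y-w_k\|^2:y\in C\},\\
T_k&=\{z\in H:\langle w_k-\eta\lambda_kr_k-y_k,z-y_k\rangle\leqslant0\},\qquad r_k\in\partial_2f(w_k,y_k),\\
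z_k&=\arg\min\{\sigma\lambda_kf(y_k,y)+\tfrac12\|y-w_k\|^2:y\in T_k\}.
\end{aligned}$$

**Step 3:** With $R_k=\|w_k-y_k\|^2+\|y_k-z_k\|^2$ and $D_k=f(w_k,z_k)-f(w_k,y_k)-f(y_k,z_k)$, put
$$\lambda_{k+1}=\begin{cases}\min\{\xi_k\lambda_k+\rho_k,\ \tau\delta_kR_k/(2D_k)\},&D_k>0,\\ \xi_k\lambda_k+\rho_k,&D_k\leqslant0.\end{cases}$$

**Step 4:** Put $u_k^i=\alpha_k\gamma h(w_k)+(I-\alpha_kA)S_iz_k$ for $i=1,\dots,M$. Choose $i_k$ maximizing $\|u_k^i-w_k\|$, and set $x_{k+1}=u_k^{i_k}$.

*Remark 3.3.* As in the proof of [10, Lemma 3.4], $r_k$ is understood to be a subgradient supplied by the optimality condition for $y_k$, that is, by Lemma 2.4(iii). Thus $C\subset T_k$. This is automatic when $f(w_k,\cdot)$ is differentiable.

The next lemma is the usual extragradient estimate (compare [9, 10, 19]). Stating it for every $y\in C$ lets one computation give both consequences that we need.

**Lemma 3.4.** *Under the standing hypotheses, there is $c>0$ such that, for all large $k$,*
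$$\|z_k-y\|^2+cR_k\leqslant\|w_k-y\|^2+2\sigma\lambda_kf(y_k,y),\quad\forall y\in C. \tag{3.2}$$
*Moreover:*

(i) *$\|z_k-p\|^2+cR_k\leqslant\|w_k-p\|^2$ for all large $k$;*

(ii) *if $R_k\to0$ and $w_k\rightharpoonup q$ along a subsequence, then $q\in EP(f,C)$.*

*Proof.* By (A4), $D_k\leqslant LR_k$ with $L=\max\{c_1,c_2\}$. Step 3 and induction give
$$\min\{\lambda_1,\tau\varphi/(2L)\}\leqslant\lambda_k\leqslant\Lambda:=\Big(\lambda_1+\sum_j\rho_j\Big)\prod_j\xi_j.$$
The increments $\lambda_{k+1}-\lambda_k$ are bounded above by the summable sequence $\Lambda(\xi_k-1)+\rho_k$. Hence $\{\lambda_k\}$ converges to a positive limit.

Let $y\in C\subset T_k$. Lemma 2.4(iii) for $z_k$, and the inclusion $z_k\in T_k$, give respectively
$$\begin{aligned}
\langle w_k-z_k,y-z_k\rangle&\leqslant\sigma\lambda_k[f(y_k,y)-f(y_k,z_k)],\\
\langle w_k-y_k,z_k-y_k\rangle&\leqslant\eta\lambda_k\langle r_k,z_k-y_k\rangle\leqslant\eta\lambda_k[f(w_k,z_k)-f(w_k,y_k)].
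\end{aligned}$$
Multiply these by $2$ and $2\sigma/\eta$, add, and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$:
$$\|z_k-y\|^2-\|w_k-y\|^2+\Big(1-\frac\sigma\eta\Big)\|w_k-z_k\|^2+\frac\sigma\eta R_k\leqslant2\sigma\lambda_k[f(y_k,y)+D_k].$$
This proves (3.2), because $\sigma\leqslant\eta$, $2D_k\leqslant\tau R_k/\lambda_{k+1}$, and $\frac1\eta-\frac{\tau\lambda_k}{\lambda_{k+1}}\to\frac1\eta-\tau>0$.

Assertion (i) follows since $f(y_k,p)\leqslant0$ by (A3). Along the subsequence in (ii), we have $y_k\rightharpoonup q$, so $q\in C$. Also $\|z_k-y\|^2-\|w_k-y\|^2\to0$. Thus (A1) and (3.2) give $f(q,y)\geqslant\limsup f(y_k,y)\geqslant0$ for every $y\in C$. □

We can now prove the corrected form of [10, Theorem 3.5].

**Theorem 3.5.** *Under the standing hypotheses, the sequence $\{x_k\}$ of Algorithm 3.2 is bounded. It converges strongly to $p=P_\Omega(I-A+\gamma h)(p)$ if either of the following holds:*

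(a) *$x_{k+1}-x_k\to0$;*

(b) *every $S_i$ is strongly quasinonexpansive.*

*Condition* (a) *is also necessary.*

*Proof.* Necessity is clear. Put
$$d_k=\|x_k-p\|,\qquad v_k=S_{i_k}z_k,\qquad\kappa=\tfrac12(\beta-\gamma\rho),\qquad t_k=\kappa\alpha_k.$$
All estimates below are for large $k$, so that $t_k<1$ and $\epsilon_k\leqslant\alpha_k$. Expanding the square gives $\|I-\alpha_kA\|^2\leqslant1-2\alpha_k\beta+\alpha_k^2\|A\|^2$, whence $\|I-\alpha_kA\|+\alpha_k\gamma\rho\leqslant1-t_k$. By Step 4,
$$x_{k+1}-p+\alpha_kg=(I-\alpha_kA)(v_k-p)+\alpha_k\gamma(h(w_k)-h(p)).$$
Since $\|v_k-p\|\leqslant\|z_k-p\|\leqslant\|w_k-p\|\leqslant d_k+\epsilon_k$, we obtain
$$\|x_{k+1}-p+\alpha_kg\|\leqslant(1-t_k)d_k+\epsilon_k. \tag{3.3}$$
In particular, $d_{k+1}\leqslant\max\{d_k,(1+\|g\|)/\kappa\}$. So $\{x_k\}$, $\{w_k\}$ and $\{z_k\}$ are bounded, and Steps 1 and 4 give
$$w_k-x_k\to0,\qquad u_k^i-S_iz_k\to0\ \text{ for each } i,\qquad x_{k+1}-v_k\to0. \tag{3.4}$$
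Together with Lemma 3.4(i), this yields
$$cR_k+\big(\|z_k-p\|^2-\|v_k-p\|^2\big)\leqslant d_k^2-d_{k+1}^2+o(1), \tag{3.5}$$
where both terms on the left are nonnegative.

Now *define* $b_k$ by
$$d_{k+1}^2=(1-t_k)d_k^2+t_kb_k. \tag{3.6}$$
Squaring (3.3) gives $t_kb_k\leqslant2\alpha_k\langle g,p-x_{k+1}\rangle+\epsilon_k(2d_k+\epsilon_k)$, and therefore
$$\kappa b_k\leqslant2\langle g,p-x_{k+1}\rangle+o(1). \tag{3.7}$$

By Lemma 2.5, it suffices to show that $\limsup b_k\leqslant0$. Suppose not, and pass to a subsequence along which $b_k\geqslant\nu>0$, the index $i_k$ is constant, and $x_k\rightharpoonup q$. The remaining limits are taken along this subsequence.

By (3.6), $d_k^2-d_{k+1}^2\leqslant t_kd_k^2\to0$, so both terms on the left of (3.5) tend to zero. Hence $z_k-x_k\to0$, and $q\in EP(f,C)$ by Lemma 3.4(ii). Moreover, $x_{k+1}-x_k\to0$: this is assumed in (a), while (b) gives $v_k-z_k\to0$, which suffices by (3.4). The choice of $i_k$ now gives
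$$\|u_k^i-w_k\|\leqslant\|x_{k+1}-w_k\|\to0,\qquad i=1,\dots,M.$$
Thus $S_iz_k-z_k\to0$ for every $i$ by (3.4), and $q\in\Omega$ by Lemma 2.4(ii). Since $x_{k+1}\rightharpoonup q$, relations (3.7) and (3.1) give $\kappa\nu\leqslant2\langle g,p-q\rangle\leqslant0$, a contradiction. □

**Corollary 3.6.** *Assume the standing hypotheses, fix $s\in(0,1)$, and replace $S_iz_k$ in Step 4 by $(1-s)z_k+sS_iz_k$. Then $\{x_k\}$ converges strongly to $p=P_\Omega(I-A+\gamma h)(p)$.*

*Proof.* By Remark 2.3, the replacement preserves $\Omega$ and ensures (b). □

*Remark 3.7.* Metric projections and the identity are of the form $\frac12(I+S)$ with $S$ nonexpansive. Hence the mappings used in both experiments of [10] satisfy (b) without modification. The conditions $\sigma<\frac1{2\tau}$ and $\delta_k\to1$ were not used above.

The proof of the corrected theorem is complete. As a supplement, we show that for one mapping a condition on $\{\alpha_k\}$ can replace (a) and (b). The idea of passing to means comes from Baillon's ergodic theorem [4]; compare the use of Banach limits by Shioji and Takahashi [15].

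**Theorem 3.8.** *Assume the standing hypotheses, $M=1$ and* (1.3). *Then the sequence $\{x_k\}$ of Algorithm 3.2 converges strongly to $p$.*

*Proof.* Write $S=S_1$. Relations (3.3)–(3.7) were obtained without (a) or (b). Fix an index $k_0$ from which they hold. For a sequence $a=\{a_k\}$ in $\mathbb R$ or $H$, define
$$m_{k_0}(a)=a_{k_0},\qquad m_{k+1}(a)=(1-t_k)m_k(a)+t_ka_k.$$
These means are convex combinations whose weights do not depend on $a$. Call a real sequence *negligible* if its means tend to zero. By Lemma 2.5, null sequences are negligible.

If $a$ is real and bounded, then $\Delta a=\{a_{k+1}-a_k\}$ is negligible too. Indeed, $e_k=m_k(\Delta a)-t_ka_k$ satisfies
$$e_{k+1}=(1-t_k)e_k-t_k^2a_k+(t_k-t_{k+1})a_{k+1},$$
so $|e_k|\to0$ by (1.3) and Lemma 2.5. In particular, (3.5) shows that $\{R_k\}$ is negligible. This has the following consequence.

(P) *If a bounded real sequence $\psi$ has $\limsup\psi_k\leqslant0$ along every subsequence on which $R_k\to0$, then $\limsup m_k(\psi)\leqslant0$.*

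To see this, let $\nu>0$. There is $N$ with $\psi_k\leqslant\nu+NR_k$ for all $k\geqslant N$, since otherwise some subsequence would have $\psi_k>\nu$ and $R_k\to0$. Taking means gives $\limsup m_k(\psi)\leqslant\nu$.

Let $q$ be a weak cluster point of the bounded sequence $\{m_k(x)\}$, and let $q'=P_{EP(f,C)}q$. By Lemmas 3.4(ii) and 2.4(i), (P) applies to $\psi_k=\langle q-q',x_k-q'\rangle$. It gives $\|q-q'\|^2\leqslant0$, so $q\in EP(f,C)$.

Property (P) also applies to $\psi_k=\|x_{k+1}-Sq\|^2-\|x_k-q\|^2$, because $\|x_{k+1}-Sq\|\leqslant\|z_k-q\|+o(1)$ by (3.4), and $z_k-x_k\to0$ whenever $R_k\to0$. Up to a negligible sequence, this $\psi_k$ equals
$$\|x_k-Sq\|^2-\|x_k-q\|^2=\|q-Sq\|^2+2\langle x_k-q,q-Sq\rangle.$$
Hence $\|q-Sq\|^2\leqslant0$, and $q\in\Omega$.

Finally, (3.6) shows that $d_k^2-m_k(b)$ is multiplied by $1-t_k$ at each step, so it tends to zero. Since $\{\langle g,x_{k+1}-x_k\rangle\}$ is negligible, taking means in (3.7) and using (3.1) gives
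$$\kappa\limsup d_k^2\leqslant2\limsup\langle g,p-m_k(x)\rangle\leqslant0.\qquad\square$$

## 4. Counterexamples

In both examples we take $C=H$, $f=0$, $A=I$, $\beta=\gamma=1$ and a constant mapping $h\equiv u$, which is a contraction with coefficient $\rho=\frac12$. Then (A1)–(A4) hold, $r_k=0$, $T_k=H$ and $y_k=z_k=w_k$. Consequently,
$$u_k^i=\alpha_ku+(1-\alpha_k)S_iw_k.$$
In each case $\Omega=\{0\}$, so [10, Theorem 3.5] asserts that $x_k\to0$.

**Example 4.1** (two mappings, arbitrary admissible parameters). Let $H=\mathbb R^2$, $u=(1,0)$, and
$$S_1(a,b)=(-b,a),\qquad S_2(a,b)=(b,-a).$$
These rotations are isometries that fix only the origin. If $w_k=(a,b)$, then
$$\|u_k^2-w_k\|^2-\|u_k^1-w_k\|^2=4\alpha_k(1-\alpha_k)b.$$
So Step 4 selects $u_k^2$ if $b>0$ and $u_k^1$ if $b<0$. In all cases, including a tie,
$$x_{k+1}=\big(\alpha_k+(1-\alpha_k)|b|,\ \pm(1-\alpha_k)a\big).$$
With $\|(a,b)\|_1=|a|+|b|$, this gives $\|x_{k+1}\|_1=\alpha_k+(1-\alpha_k)\|w_k\|_1$. Therefore
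$$\big|\|x_{k+1}\|_1-1\big|\leqslant(1-\alpha_k)\big|\|x_k\|_1-1\big|+\sqrt2\,\epsilon_k.$$
Since $\epsilon_k/\alpha_k\to0$, Lemma 2.5 yields $\|x_k\|_1\to1$. Thus no subsequence of $\{x_k\}$ tends to $0$, whatever the starting points and admissible control parameters. By repeating a mapping, we see that no further condition on $\{\alpha_k\}$ repairs the original statement for any $M\geqslant2$.

**Example 4.2** (one mapping). This example adapts the known insufficiency of (1.2) for Halpern's iteration, which we recall from Suzuki [18]. Let $H=\mathbb R$, $u=1$ and $S_1x=-x$. Take $\alpha_k=(k+2)^{-1}$ for odd $k$ and $\alpha_k=(k+2)^{-2}$ for even $k$. Then (1.2) holds, and
$$x_{k+1}-(-1)^{k+1}=-(1-\alpha_k)\big(w_k-(-1)^k\big)+\alpha_k\big(1+(-1)^k\big).$$
Hence $e_k=|x_k-(-1)^k|$ satisfies $e_{k+1}\leqslant(1-\alpha_k)e_k+\epsilon_k+2(k+2)^{-2}$. By Lemma 2.5, $e_k\to0$, so $\{x_k\}$ diverges. Thus (1.3) cannot simply be omitted from Theorem 3.8.

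*Remark 4.3.* The error in [10] is at its equation (3.21), where $\|x_k-x_{k-1}\|\to0$ is deduced from $\theta_k\|x_k-x_{k-1}\|\to0$. Step 1 forces the latter limit for every run of the algorithm. In both examples it does so by driving $\theta_k$ to zero, even if the largest permitted $\theta_k$ is always chosen. By Theorem 3.5, the unjustified assertion is equivalent to the conclusion being proved.

## 5. Conclusions

The convergence theorem of [10] fails for general nonexpansive mappings. Under its hypotheses, the conclusion holds exactly when $x_{k+1}-x_k\to0$. This is guaranteed if the mappings are strongly quasinonexpansive, or if there is one mapping and (1.3) holds. Averaging the mappings with the identity gives strong convergence to the intended solution for the whole class of problems and parameters considered in [10]. The corrected theorem follows from one extragradient inequality, one viscosity inequality and an elementary scalar recursion.
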